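\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Stationary Graphical Model Selection \\ Without Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many samples are needed to recover the graph of a Gaussian Markov field that is stationary on a lattice, when neither the interaction nor the position of any of the $p$ vertices is given. For all such fields with bounded range and non-vanishing couplings, and without assuming correlation decay, we show that one statistic determines the optimal error up to logarithmic factors. It is the number of vertices whose observed values nearly coincide with those of another vertex. In particular, the entire graph can be recovered as soon as no such coincidence is left. For lattice fields of Mat\'ern type with smoothness $\nu\geqslant2$ and correlation length $\ell\to\infty$, exact recovery has a sharp threshold at $2\log p/(\nu\log\ell)$ samples, and a polynomial-time algorithm attains it. The threshold is bounded when $\ell$ is a power of $p$, and a single sample can be enough. We also find the sharp thresholds for $1\leqslant\nu<2$ and show that order $\log p$ samples are necessary for $\nu<1$.
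\end{abstract}

\section{Introduction}

\subsection{Learning Markov Random Fields}
The graph of a Markov random field records which variables interact directly. Model selection is the task of finding this graph from $n$ independent samples. For Gaussian fields on $p$ vertices with bounded degree and partial correlations bounded away from zero, order $\log p$ samples are necessary in the worst case \cite{wwr}. They are also sufficient, whatever the condition number \cite{mvl}, and efficient algorithms are known for several ill-conditioned families \cite{kkmm}.

Soloveychik and Tarokh \cite{st} proposed spatial stationarity as a way below this bound. If similar parts of a network have similar distributions, one snapshot contains many copies of each local pattern. For planar geometric graphs with short edges and correlation decay, they argued that a bounded number of samples then identifies every edge. On lattices, neighborhood selection from a single realization was studied in \cite{ct,verzelen}.

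These methods receive the coordinates of the vertices as input. This is a large amount of side information. Assigning $p$ labels to $p$ sites takes about $p\log p$ nats, which is also the order of the description length of an arbitrary graph of bounded degree. It is therefore unclear how much of the saving is due to stationarity and how much to the coordinates.

We remove the coordinates. The learner sees an $n\times p$ data matrix with the columns in arbitrary order, as in the classical problem. It is promised only that the field is stationary under \emph{some} arrangement of the vertices on a lattice. When does this promise reduce the sample complexity, and by how much?

\subsection{Our Contribution}
Scale the field to have unit conditional variances, and call the vector of $n$ values observed at a vertex its \emph{reading}. Let $N(r)$ be the number of vertices whose reading is within distance $r$ of another reading. Our main result (Proposition \ref{prop:low} and Theorem \ref{thm:main}) is that, for every stationary Gaussian Markov field satisfying the assumptions of Section \ref{sec:model}, the optimal probability of misidentifying the graph obeys
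\begin{equation}
\label{eq:summary}
\tfrac13\,\PP[N(1/\rho)>0]-\tfrac1p\;\leqslant\;\PP_e\;\leqslant\;\PP[N(\rho)>0]+\tfrac3p,\qquad \rho\asymp\sqrt{n+\log p}.
\end{equation}
Similarly, the optimal expected number of wrong neighborhoods lies between $\frac13\EE N(1/\rho)-1$ and $C\,\EE N(\rho)\log p+3$. The lower bounds hold even if the interaction is known. The upper bounds are attained by one estimator that does not know it.

Thus the sample complexity of model selection is that of a birthday problem. We solve this problem for fields of Mat\'ern type, whose smoothness $\nu$ is a multiple of $1/2$ and whose correlation length is $\ell\to\infty$ (Theorem \ref{thm:matern}). The number of samples needed for exact recovery is as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
$\nu<1$ & $\nu=1$ & $\nu=3/2$ & $\nu\geqslant2$\\ \hline
$\Theta(\log p)$ & $2\log p/\log\log\ell$ & $2\log p/\log\ell$ & $2\log p/(\nu\log\ell)$
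\end{tabular}
\end{center}
The last three entries are sharp, including the constant, and are attained in polynomial time. For $\nu>1$, recovery of all but $o(p)$ neighborhoods has its own sharp threshold, $\log p/(\nu\log\ell)$.

Long-range correlations are usually regarded as an obstacle to structure learning \cite{bm}. Here they make it possible. Under the correlation decay assumption of \cite{st}, a lattice field without coordinates needs order $\log p$ samples. A sufficiently smooth field with long-range correlations needs one.

Several lines of earlier work are close to ours. For Ising models, Dagan et al.\ \cite{dagan} bound the squared error of single-sample estimation by the metric entropy of the model class. Our class has entropy of order $p\log p$, so bounds of this kind are uninformative for bounded $n$. Hidden geometry has been learned from correlations in \cite{leroux,whiteley}, using many samples. Planted nearest neighbor graphs \cite{dwxy} come with an independent measurement for each pair of vertices, and shotgun assembly of lattices \cite{dl} starts from overlapping patches. Database alignment and geometric matching \cite{dck,knw} exhibit a factor of two between exact and almost exact recovery, and transpositions are the standard obstruction there. Those problems supply a second, labeled copy of the data, which we do not have.

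Our estimator is a constrained form of Besag's pseudo-likelihood \cite{besag75}. Its analysis uses conditioning on independent sets, which goes back to \cite{besag74}; a related device is central in \cite{dagan}. The new step is to show that stationarity makes the arrangements compatible with the data into a small code with large minimum distance, and that the same data can be reused to decode it.

There are two limitations. We treat lattices, the motivating examples of \cite{st}, and not randomly scattered sites. Also, outside the Mat\'ern class our estimator uses exhaustive search.

Section \ref{sec:model} defines the model and Section \ref{sec:low} gives the lower bounds. Sections \ref{sec:approach} and \ref{sec:alg} present the combinatorial idea and the algorithms, and Section \ref{sec:sel} proves the main theorem. The remaining proofs are in the Appendices.

\section{Gaussian Stationary Graphical Models}
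\label{sec:model}

\subsection{Gaussian Setting}
Let $T=(\Z/L\Z)^D$ be the set of \emph{sites}, $p=L^D$, and let $V=\{1,\dots,p\}$ be the set of \emph{vertices}. We write $|\cdot|$ for the maximum norm on $\Z^D$ and $T$, and $\norm{\cdot}$ for the Euclidean norm. A \emph{labeling} is a bijection $\pi\colon T\to V$. A \emph{stencil} is an even function $J\colon\Z^D\to[-1,1]$ with $J(0)=1$ that satisfies [A1] and [A2] below. Put $U=\{u\neq0: J(u)\neq0\}$.

A pair $(\pi,J)$ defines a symmetric matrix $\J$ whose non-zero entries are
\begin{equation}
\J_{\pi(t),\pi(t+u)}=J(u),\qquad t\in T,\quad u\in U\cup\{0\}.
\end{equation}
Its off-diagonal support is a graph $\mathcal G$ on $V$. The field is $\x\sim\mathcal N(0,\J^{-1})$. Both $\pi$ and $J$ are unknown, and $J$ may depend on $L$.

\subsection{Technical Assumptions}
Fix integers $D,\beta\geqslant1$ and constants $\theta\in(0,1)$, $K>0$.
\begin{itemize}
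\item[\textbf{[A1]}] \textbf{Bounded Range.} The set $U$ generates $\Z^D$, and $|u|\leqslant\beta$ on $U$. Hence each row of $\J$ has at most $d=(2\beta+1)^D$ non-zero entries.
\item[\textbf{[A2]}] \textbf{Edge Strength.} $|J(u)|\geqslant\theta$ for $u\in U$.
\item[\textbf{[A3]}] \textbf{Spectrum.} The true precision matrix satisfies $\J\succeq p^{-K}\I$.
\end{itemize}
The last assumption only serves to discretize the stencil. Throughout, $L$ is sufficiently large. The positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

\subsection{Fields of Mat\'ern Type}
Let $\widehat J(\omega)=\sum_uJ(u)e^{iu\cdot\omega}$.
\begin{definition}
Fix an integer $1\leqslant\alpha\leqslant\beta$ and $\kappa\geqslant1$, and let $\ell=\ell(L)\leqslant L$ tend to infinity. The field is of Mat\'ern type, with correlation length $\ell$ and smoothness $\nu=\alpha-D/2$, if
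\begin{equation}
\label{eq:matern}
\kappa^{-1}\big(\ell^{-2}+\norm\omega^2\big)^\alpha\leqslant\widehat J(\omega)\leqslant\kappa\big(\ell^{-2}+\norm\omega^2\big)^\alpha,\qquad\omega\in[-\pi,\pi]^D.
\end{equation}
\end{definition}
Then [A3] holds with $K=2\beta+1$. The basic example is $J$ proportional to $(\ell^{-2}-\Delta)^\alpha$, where $\Delta$ is the nearest neighbor Laplacian. This is the standard Markov model of spatial statistics \cite{whittle,lrl}. Condition (\ref{eq:matern}) also allows unknown anisotropy and an unknown support $U$.

\section{Problem Formulation and Lower Bounds}
\label{sec:low}
We observe $n$ independent copies of $\x$. The reading $z_i\in\R^n$ lists their values at vertex $i$. A vertex is a \emph{defect} of a graph $\widehat{\mathcal G}$ if its neighborhoods in $\widehat{\mathcal G}$ and $\mathcal G$ differ. As in \cite{st}, the main criterion is $\PP_e=\PP[\widehat{\mathcal G}\neq\mathcal G]$. Graphs are compared as labeled graphs on $V$.

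\begin{definition}
A vertex $i$ is $r$-crowded if $\norm{z_i-z_j}\leqslant r$ for some $j\neq i$. The number of $r$-crowded vertices is $N(r)$.
\end{definition}
Set
\begin{equation}
\tau=3\sqrt{n+\log p},\qquad\rho=4d^2\theta^{-2}\tau .
\end{equation}
A standard Gaussian vector in $\R^n$ has norm above $\tau$ with probability at most $p^{-2}$.

In the lower bounds the labeling is uniformly random and the estimator may know $J$. They therefore also bound the worst case over labelings.

\begin{prop}[Crowding Forces Errors]
\label{prop:low}
Under [A1]--[A3], every estimator satisfies
\begin{equation}
\PP_e\geqslant\tfrac13\PP[N(1/\rho)>0]-\tfrac1p,\qquad \EE[\text{number of defects}]\geqslant\tfrac13\EE N(1/\rho)-1.
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:low}.
\end{proof}

For a general field let $g_*^2=\min_{i\neq j}\Var(x_i-x_j)$. For a field of Mat\'ern type with $\nu\geqslant1$, define
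\begin{equation}
g=\begin{cases}\ell^{\nu-1},&\nu>1,\\ \sqrt{\log\ell},&\nu=1,\end{cases}\qquad
n_a=\frac{\log p}{\nu\log\ell},\qquad n_e=\max\Big\{2n_a,\ \frac{\log p}{\log g}\Big\}.
\end{equation}
The two terms in $n_e$ come from coincidences between distant sites and between adjacent sites, respectively.

\begin{prop}[Necessary Sample Complexity]
\label{prop:nec}
Assume [A1]--[A3] and fix $\varepsilon\in(0,1)$. The following hold for every estimator.
\begin{enumerate}
\item[(a)] If $g_*$ is bounded, there is $c>0$ such that $n\leqslant c\log p$ implies $\liminf\PP_e>0$. This includes fields of Mat\'ern type with $\nu<1$.
\item[(b)] For Mat\'ern type with $\nu\geqslant1$, if $n\leqslant(1-\varepsilon)n_e$ then $\liminf\PP_e>0$.
\item[(c)] For Mat\'ern type with $\nu>1$, if $n\leqslant(1-\varepsilon)n_a$ then there are at least $cp$ defects with probability at least $c$.
\end{enumerate}
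\end{prop}
\begin{proof}
See Appendix \ref{app:low}.
\end{proof}
The correlation decay condition of \cite{st} gives $\J\succeq\I/2$ and hence $g_*\leqslant2$, so it falls under (a).

\section{Approach}
\label{sec:approach}
The \emph{residuals} of a pair $(\pi,J')$ with matrix $\J'$ at an array $y=(y_i)_{i\in V}$, $y_i\in\R^n$, are the vectors $(\J'y)_i=\sum_j\J'_{ij}y_j$. We say that the pair \emph{$s$-fits} $y$ if all residuals have norm at most $s$.

The residuals of the true pair at $z$ are standard Gaussian vectors, however large the readings are. So the readings approximately obey a linear recurrence on the lattice. If they are well separated, the recurrence tells us which vertex comes next, and a thin part of the labeling determines the rest. We now make this precise. In the proofs we identify $V$ with $T$ through the true labeling.

A \emph{cross} is a set of the form
\begin{equation}
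W_a=\{t\in T:\ t_j-a_j\in\{0,\dots,4\beta-1\}\text{ for some }j\},\qquad a\in T.
\end{equation}
Given $y$ and $s$, let $\mathcal C$ be the set of vertices $i$ with $\norm{y_i-y_j}\leqslant2ds/\theta^2$ for some $j\neq i$.

\begin{lemma}[Unique Continuation]
\label{lem:unique}
Let $(\pi_1,J_1)$ and $(\pi_2,J_2)$ both $s$-fit $y$. If $\pi_1$ and $\pi_2$ agree on a cross and place each vertex of $\mathcal C$ at the same site, then $\pi_1=\pi_2$.
\end{lemma}
\begin{proof}
Put $Y=y\circ\pi_1-y\circ\pi_2$ and $H=J_1*J_2$. Convolutions commute, so
\begin{equation}
H*Y=J_2*\big(J_1*(y\circ\pi_1)\big)-J_1*\big(J_2*(y\circ\pi_2)\big)
\end{equation}
has norm at most $2ds$ at every site. The lexicographically largest point $u^*$ of the support of $H$ is the sum of the largest points for $J_1$ and $J_2$. Hence $|H(u^*)|\geqslant\theta^2$.

Lift the complement of the cross to a box $B\subset\Z^D$. Its other periodic copies are at distance more than $4\beta$. Suppose $\pi_1\neq\pi_2$, and let $t^*$ be the lexicographically largest point of $B$ where they differ. Consider
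\begin{equation}
(H*Y)(t^*+u^*)=\sum_uH(u)\,Y(t^*+u^*-u).
\end{equation}
For $u\neq u^*$ in the support of $H$, the point $t^*+u^*-u$ is larger than $t^*$ and within $4\beta$ of it. It lies in $B$ or projects to the cross, and in both cases $Y$ vanishes there. Thus $\norm{Y(t^*)}\leqslant2ds/\theta^2$. It follows that $\pi_1(t^*)\in\mathcal C$, and so $\pi_2(t^*)=\pi_1(t^*)$, a contradiction.
\end{proof}

Next we show that a labeling with few defects has a short description. For a pair $(\pi,J')$ whose stencil has off-center support $U'$, the vertex $\pi(t)$ is a defect exactly when $\pi(t+U')\neq\pi(t)+U$. Call a site $t$ \emph{regular} if no vertex $\pi(t')$ with $|t'-t|\leqslant R$ is a defect. An \emph{affine isomorphism} is a map $t\mapsto a+At$ of $T$ with $A\in GL_D(\Z)$ and $AU'=U$. Connectedness of a set of sites refers to nearest neighbor adjacency. Crosses are connected.

\begin{lemma}[Rigidity]
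\label{lem:rigid}
There is $R=R(D,\beta)$ with the following properties.
\begin{enumerate}
\item[(a)] On a connected set of regular sites, $\pi$ agrees with one affine isomorphism.
\item[(b)] Fix $U'$ and a connected set $W\subset T$. The labelings with at most $m$ irregular sites in $W$ have at most $p^{C(1+m)}$ different restrictions to $W$.
\item[(c)] An automorphism of $\mathcal G$ that moves at most four vertices is the identity.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:rigid}.
\end{proof}

Let $\mathcal J$ be the set of stencils whose non-zero off-center entries have absolute values of the form $\theta+qp^{-K-2}$, $q=0,1,\dots$. Then $|\mathcal J|\leqslant p^C$. A \emph{candidate} is a pair $(\pi,J')$ with $J'\in\mathcal J$. Its matrix need not be positive definite.

\begin{lemma}[Counting]
\label{lem:count}
There is a constant $C_1$ such that, whenever the true pair $s$-fits $y$:
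\begin{enumerate}
\item[(a)] at most $p^{|\mathcal C|+C_1(1+k/L)}$ candidates with $k$ defects $s$-fit $y$;
\item[(b)] if $\mathcal C$ is empty, a candidate that $s$-fits $y$ has either no defects or at least $L/C_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
A candidate with $k$ defects has at most $(2R+1)^Dk$ irregular sites. A given site belongs to $W_a$ for at most a fraction $4\beta D/L$ of all $a$. So some cross contains at most $Ck/L$ irregular sites.

By Lemma \ref{lem:unique}, the candidate is determined by its stencil, this cross, the restriction of $\pi$ to it, and the sites of the vertices of $\mathcal C$. The numbers of choices are at most $p^C$, $p$, $p^{C(1+k/L)}$ and $p^{|\mathcal C|}$, the third by Lemma \ref{lem:rigid}(b). This proves (a).

If $Ck/L<1$, every site of the cross is regular, so $\pi$ agrees on it with an affine isomorphism $\pi_0(t)=a+At$. The function $J_0(u)=J(Au)$ is a stencil with off-center support $U'$. The pair $(\pi_0,J_0)$ has the true matrix and therefore $s$-fits $y$. If $\mathcal C$ is empty, Lemma \ref{lem:unique} gives $\pi=\pi_0$, and there are no defects.
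\end{proof}

So a wrong graph with $k$ defects has only about $(k/L)\log p$ nats of entropy. We will see that one sample gives evidence of order $k$ against it.

\section{Algorithm}
\label{sec:alg}
The estimator takes a list $\Pi$ of labelings. In general $\Pi$ consists of all labelings.

\medskip\noindent\textbf{Algorithm 1 (Constrained Least Squares).}
\begin{enumerate}
\item Keep the candidates $(\pi,J')\in\Pi\times\mathcal J$ that $2\tau$-fit the readings $z$.
\item Among them, minimize $Q(\pi,J')=\sum_i\norm{(\J'z)_i}^2$.
\item Output the graph of a minimizer, or the empty graph if no candidate was kept.
\end{enumerate}

\medskip
For fields of Mat\'ern type, polynomial extrapolation produces a short list.

\medskip\noindent\textbf{Algorithm 2 (Seed Growth).} For each map $\pi\colon\{0,\dots,\beta-1\}^D\to V$:
\begin{enumerate}
\item Visit the other sites $t\in\{0,\dots,L-1\}^D$ in lexicographic order. Take the first $j$ with $t_j\geqslant\beta$, and let $\pi(t)$ be the vertex whose reading is closest to
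$\sum_{q=1}^{\beta}(-1)^{q+1}\binom\beta q z_{\pi(t-qe_j)}$.
\item If the resulting map is a bijection, add it to $\Pi$.
\end{enumerate}

\medskip
There are $p^{\beta^D}$ seeds. Algorithm 2 followed by Algorithm 1 therefore takes $np^C$ arithmetic operations. The exponent is large, and we have not tried to reduce it. Neither algorithm uses $\alpha$, $\kappa$ or $\ell$.

\section{Model Selection}
\label{sec:sel}
We use the following small ball bound. If $w\in\R^m$ is Gaussian, with any mean and with covariance at least $\sigma^2\I$, then
\begin{equation}
\label{eq:ball}
\PP[\norm w\leqslant r]\leqslant\Big(\frac{er^2}{m\sigma^2}\Big)^{m/2}.
\end{equation}
Indeed, the density is at most $(2\pi\sigma^2)^{-m/2}$ and the ball has volume at most $(2\pi er^2/m)^{m/2}$.

\begin{theorem}
\label{thm:main}
Assume [A1]--[A3] and let $n\geqslant1$. With probability at least $1-3/p$, for every list $\Pi$ containing the true labeling, the output of Algorithm 1 has at most $C\,N(\rho)\log p$ defects. In particular, if $\Pi$ contains all labelings,
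\begin{equation}
\PP_e\leqslant\PP[N(\rho)>0]+3/p .
\end{equation}
\end{theorem}

The candidates that fit $z$ depend on $z$, so a direct union bound over them is not valid. The proof encloses them in lists that do not depend on the noise used to reject them.

\begin{proof}
\emph{Step 1: the truth is kept.} Let $\xi_i=(\J z)_i$. Since $\J\x$ has covariance $\J$, each $\xi_i$ is a standard Gaussian vector. By [A3], the event
\begin{equation}
\mathcal E=\big\{\norm{\xi_i}\leqslant\tau\text{ and }\norm{z_i}\leqslant p^{K/2}\tau\text{ for all }i\big\}
\end{equation}
has probability at least $1-2/p$. Round $J$ to an element of $\mathcal J$ with the same support. On $\mathcal E$ this changes each residual by at most $d\tau/p^2$. Hence the rounded truth $2\tau$-fits $z$, and its value of $Q$ is at most
\begin{equation}
\label{eq:truth}
Q_0+3d\tau^2/p\leqslant Q_0+n,\qquad Q_0=\textstyle\sum_i\norm{\xi_i}^2 .
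\end{equation}

\emph{Step 2: one fixed candidate.} Partition $V$ into at most $d$ classes, each an independent set of $\mathcal G$. For a class $F$, write $\PP_F$ for probability conditional on the readings outside $F$. Under $\PP_F$ the vectors $\xi_i$, $i\in F$, are independent standard Gaussians.

Fix a candidate with $k\geqslant1$ defects and put $w=(\J'-\J)z$. Then
\begin{equation}
\label{eq:split}
Q-Q_0=\frac12\sum_i\norm{w_i}^2+\sum_FS_F,\qquad S_F=\sum_{i\in F}\Big(\frac12\norm{w_i}^2+2\xi_i\cdot w_i\Big).
\end{equation}
Split $F$ into at most $d$ sets $F'$ that are also independent in the candidate graph. The matrix $\J'-\J$ vanishes on $F'\times F'$, including the diagonal. So, given the readings outside $F'$, the vectors $w_i$, $i\in F'$, are fixed, and $e^{-S_{F'}/4}$ has conditional mean one. Markov's inequality gives
\begin{equation}
\label{eq:cross}
\PP_F[S_F\leqslant-a]\leqslant d\,e^{-a/(4d)},\qquad a>0 .
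\end{equation}

Some class $F^*$, determined by the candidate, contains at least $k/d$ defects. Balls of radius two in the union of the two graphs have at most $4d^2$ vertices. We can thus choose defects $j_1,\dots,j_M\in F^*$, with $M\geqslant k/(4d^3)$, at mutual distance at least three in this union. Let $\{i_r,j_r\}$ be an edge of exactly one of the graphs. Then $w_{i_r}$ contains $z_{j_r}$ with a coefficient of modulus at least $\theta$, and it contains no other $z_{j_q}$.

Given all readings except $z_{j_1},\dots,z_{j_M}$, the vector $(w_{i_r})_r\in\R^{nM}$ has covariance at least $\theta^2\I$. By (\ref{eq:ball}), with $c_1=e^{-3}\theta^2/(4d^3)$,
\begin{equation}
\label{eq:signal}
\PP_{F^*}\Big[\sum_i\norm{w_i}^2\leqslant c_1nk\Big]\leqslant e^{-nM}.
\end{equation}

Call the candidate \emph{bad for $F$} if $S_F\leqslant-c_1nk/(4d)$, or if $F=F^*$ and the event in (\ref{eq:signal}) occurs. By (\ref{eq:cross}) and (\ref{eq:signal}), this has $\PP_F$-probability at most $(d+1)e^{-c_2k}$ for a constant $c_2>0$. If the candidate is bad for no class, (\ref{eq:split}) gives
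\begin{equation}
\label{eq:gain}
Q>Q_0+c_1nk/4 .
\end{equation}

\emph{Step 3: the lists.} Define $y^F_i=z_i-\xi_i$ for $i\in F$ and $y_i^F=z_i$ otherwise. The array $y^F$ is a function of the readings outside $F$. Let $s=(d+2)\tau$, and let $\mathcal C_F$ be the set $\mathcal C$ associated with $y^F$ and $s$.

If the true pair $s$-fits $y^F$, let $\mathcal L_F$ consist of the candidates that $s$-fit $y^F$ and have more than $C_2|\mathcal C_F|\log p$ defects. Otherwise let $\mathcal L_F$ be empty. This list is deterministic under $\PP_F$. Using Lemma \ref{lem:count}(b) when $\mathcal C_F$ is empty, we see that every member has
\begin{equation}
k\geqslant C_2\max\{1,|\mathcal C_F|\}\log p .
\end{equation}
For such $k$, Lemma \ref{lem:count}(a) bounds the number of members with $k$ defects by
\begin{equation}
\exp\Big(k\Big(\frac{1+C_1}{C_2}+\frac{C_1\log p}{L}\Big)\Big)\leqslant e^{c_2k/2},
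\end{equation}
provided the constant $C_2$ is large. Sum over $k\geqslant C_2\log p$, enlarging $C_2$ if necessary. The $\PP_F$-probability that some member of $\mathcal L_F$ is bad for $F$ is then at most $p^{-2}$. Hence, with probability at least $1-1/p$, this happens for no class.

\emph{Step 4: conclusion.} Suppose that this event and $\mathcal E$ both occur. Then $\norm{y_i^F-z_i}\leqslant\tau$ for all $i$ and $F$. Any pair that $2\tau$-fits $z$, including the true pair, therefore $s$-fits every $y^F$. Also $|\mathcal C_F|\leqslant N(\rho)$, because $2ds/\theta^2+2\tau\leqslant\rho$ for $d\geqslant3$.

Consequently, a kept candidate with more than $C_2N(\rho)\log p$ defects belongs to every $\mathcal L_F$. It is bad for no class, so it satisfies (\ref{eq:gain}) with $k\geqslant C_2\log p$. By (\ref{eq:truth}) it is not a minimizer.
\end{proof}

Proposition \ref{prop:low} and Theorem \ref{thm:main} together prove (\ref{eq:summary}). The next consequence needs no structure beyond [A1]--[A3].

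\begin{corollary}
\label{cor:general}
Fix $\varepsilon>0$. If $g_*\to\infty$ and $n\geqslant(2+\varepsilon)\log p/\log g_*$, then Algorithm 1 with the full list has $\PP_e\to0$. In particular, a bounded number of samples suffices whenever $g_*\geqslant p^c$.
\end{corollary}
\begin{proof}
We have $\rho^2/n\leqslant C\log g_*$ and $p^2\leqslant g_*^{2n/(2+\varepsilon)}$. By (\ref{eq:ball}) and a union bound over pairs, $\PP[N(\rho)>0]\leqslant\big(C\sqrt{\log g_*}\,g_*^{-\varepsilon/(2+\varepsilon)}\big)^n\to0$.
\end{proof}

In view of Proposition \ref{prop:nec}(a), exact recovery from $o(\log p)$ samples is therefore possible \emph{if and only if} $g_*\to\infty$. For fields of Mat\'ern type the bounds match to leading order.

\begin{theorem}
\label{thm:matern}
Let the field be of Mat\'ern type and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\nu\geqslant1$. If $n\geqslant(1+\varepsilon)n_e$, Algorithm 2 followed by Algorithm 1 has $\PP_e\to0$. If $n\leqslant(1-\varepsilon)n_e$, no estimator does.
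\item[(b)] Let $\nu>1$. If $n\geqslant(1+\varepsilon)n_a$, Algorithm 1 with the full list has at most $p^{1-c}$ defects with probability tending to one. If $n\leqslant(1-\varepsilon)n_a$, no estimator has $o(p)$ defects with probability tending to one.
\item[(c)] Let $\nu<1$. The sample complexity of exact recovery is $\Theta(\log p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The negative statements are Proposition \ref{prop:nec}. The upper bound in (c) is the theorem of \cite{mvl}: $O(d\theta^{-2}\log p)$ samples recover any Gaussian graphical model with degree at most $d$ and non-zero partial correlations of modulus at least $\theta$. The upper bounds in (a) and (b) are proved in Appendix \ref{app:matern}.
\end{proof}

For example, take $(\ell^{-2}-\Delta)^\alpha$ in the plane with $\ell=L$. For $\alpha=4$, one sample recovers almost all neighborhoods, and exactly two are needed for the whole graph. For $\alpha\geqslant6$, one sample determines the whole graph.

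\begin{rem}
Strong correlation without stationarity is not enough, even with known coordinates. Let $\J$ be of Mat\'ern type, and let $f_a$ be the filter taking the difference of order $\beta+1$ in direction $e_1$ at site $a$. The $p$ matrices $\J+f_af_a^\top$ have different graphs, since each has its own new edge $\{a,a+(\beta+1)e_1\}$. By (\ref{eq:highdiff}) below, each law has divergence at most $\Var(f_a^\top\x)/2\leqslant C$ from the unperturbed one. Fano's inequality then requires $n\geqslant c\log p$ to tell them apart.
\end{rem}

\section{Conclusions}
For a stationary Gaussian Markov field on a lattice, the coordinates of the vertices can be dispensed with once their readings are separated. Up to logarithmic factors, near-coincidences of readings are the only obstruction to recovering the graph. For fields of Mat\'ern type this gives sharp thresholds, which range from almost logarithmic down to a single sample. We leave open an efficient algorithm for arbitrary stencils and the behavior exactly at the thresholds.

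\appendices
\section{Isomorphisms of Lattice Graphs}
\label{app:rigid}
Isomorphisms between Cayley graphs of $\Z^D$ are known to be affine \cite{ryab,loh}. We include the short argument and then localize it.

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Let $\phi$ be a bijection of $\Z^D$ with $\phi(t+U')=\phi(t)+U$ for all $t$. It is Lipschitz because $U'$ generates $\Z^D$. Take $u\in U'$ of maximal Euclidean length. Then $t+u$ is the only common neighbor of $t$ and $t+2u$, so $\phi(t+u)$ is the only common neighbor of their images. The point $\phi(t)+\phi(t+2u)-\phi(t+u)$ is also a common neighbor, so it equals $\phi(t+u)$.

Hence $\phi(t+qu)=\phi(t)+qv_t$ for all $q\in\Z$. The Lipschitz property forces $v_t=v$ to be independent of $t$. Remove $\pm u$ from $U'$ and $\pm v$ from $U$, and repeat the argument. In the end, $\phi(t+u)-\phi(t)$ is independent of $t$ for every $u$ in the original $U'$. So $\phi(t)=\phi(0)+At$ with $A\in GL_D(\Z)$ and $AU'=U$.

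We claim that, for $R$ and $L$ large, $\pi$ agrees with an affine isomorphism on the cube of radius one around any regular site. Otherwise there are counterexamples with $R,L\to\infty$. We may assume that $U,U'$ are fixed, the site is $0$, and $\pi(0)=0$.

Each fixed $t\in\Z^D$ is joined to $0$ by a fixed $U'$-path, so $\pi(t)$ has a representative in $\Z^D$ that stays bounded. Along a diagonal subsequence these representatives stabilize to a map $\phi\colon\Z^D\to\Z^D$. It is injective and satisfies $\phi(t+U')=\phi(t)+U$. Its image is closed under adding elements of $U$, so it is a bijection. It is therefore affine, a contradiction.

The cubes around $t$ and $t+e_j$ both contain $t,t+e_1,\dots,t+e_D$. So adjacent regular sites give the same affine isomorphism, which proves (a).

For (b), the irregular sites in $W$ and their labels can be chosen in at most $(p+1)^{2m}$ ways. Removing them leaves at most $1+2Dm$ components. On each there are at most $Cp$ affine isomorphisms to choose from, since $A$ is determined by its action on $U'$.

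For (c), an automorphism has no defects, so it is affine by (a). The fixed points of an affine map form a coset of a subgroup or the empty set. Hence it is the identity or it moves at least $p/2$ points.
\end{proof}

\section{Fields of Mat\'ern Type}
\label{app:matern}
Let $\Delta_j$ be the forward difference in direction $e_j$. Write $\Var_{t,r}$ for the variance given all $x_{t'}$ with $|t'-t|\geqslant r$.

\begin{lemma}
\label{lem:var}
For a field of Mat\'ern type,
\begin{equation}
\label{eq:highdiff}
\Var(\Delta_j^qx_t)\leqslant\kappa4^q\qquad\text{for }q\geqslant\alpha .
\end{equation}
If $\nu<1$, then $\Var(\Delta_1x_t)\leqslant C$. If $\nu\geqslant1$, then
\begin{equation}
\label{eq:upper}
\Var(x_t)\leqslant C\ell^{2\nu},\qquad\Var(\Delta_1x_t)\leqslant Cg^2,
\end{equation}
and for $1\leqslant r\leqslant\ell$,
\begin{align}
\Var_{t,r}(x_t)&\geqslant c\,r^{2\nu},\label{eq:v1}\\
\Var_{t,r}(x_{t+u}-x_t)&\geqslant
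\begin{cases}c|u|^2r^{2\nu-2},&\nu>1,\\ c|u|^2\log(r/|u|),&\nu=1,\end{cases}\qquad 0<|u|\leqslant r/4.\label{eq:v2}
\end{align}
\end{lemma}
\begin{proof}
The variance of $\Delta_j^qx_t$ is the average of $|e^{i\omega_j}-1|^{2q}/\widehat J(\omega)$ over the $p$ frequencies of $T$. The bound $|e^{i\omega_j}-1|\leqslant\min\{2,\norm\omega\}$ gives (\ref{eq:highdiff}).

For $a\geqslant1/L$, at most $Cpa^D$ frequencies have $\norm\omega\leqslant a$. So for $q=0,1$ the average is at most $C\sum_aa^{2q-2\nu}$, where $a$ runs over the dyadic multiples of $1/\ell$ below a constant. This gives the other upper bounds.

For the lower bounds we use
\begin{equation}
\Var_{t,r}(f^\top\x)=\sup_\phi\frac{(f^\top\phi)^2}{\phi^\top\J\phi},\qquad
\phi^\top\J\phi\leqslant C\Big(\ell^{-2\alpha}\norm\phi^2+\sum_j\norm{\Delta_j^\alpha\phi}^2\Big).
\end{equation}
The supremum is over non-zero $\phi$ vanishing on the conditioned sites, and the inequality follows from (\ref{eq:matern}).

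Let $\psi$ be smooth with support in $(-1/2,1/2)^D$, and let $\phi_r=\psi((\cdot-t)/r)$. Then $\phi_r^\top\J\phi_r\leqslant Cr^{D-2\alpha}=Cr^{-2\nu}$. Taking $\psi(0)=1$ gives (\ref{eq:v1}). Taking $\psi(y)=y_j$ on $[-1/4,1/4]^D$, where $|u_j|=|u|$, gives (\ref{eq:v2}) for $\nu>1$.

For $\nu=1$, keep the second $\psi$ and let $\phi=\sum r'\phi_{r'}$. The sum is over the $m\asymp\log(r/|u|)$ scales $r'=2^{-q}r$ in $[4|u|,r]$. Then $|\phi(t+u)-\phi(t)|=m|u|$ and $\norm\phi\leqslant Cr^\alpha$. Since $\alpha=1+D/2\geqslant2$, the operator $\Delta_j^\alpha$ annihilates linear functions. So the functions $\Delta_j^\alpha(r'\phi_{r'})$ have bounded norms and are supported on annuli of bounded overlap. Thus $\phi^\top\J\phi\leqslant Cm$, which gives (\ref{eq:v2}).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:matern}(a),(b)]
Let $v(u)=\Var(x_{t+u}-x_t)$. By Lemma \ref{lem:var}, $v(u)\geqslant c\ell^{2\nu}$ for $|u|>\ell/4$. For $0<|u|\leqslant\ell/4$ we have $v(u)\geqslant cg^2|u|^2$ if $\nu>1$, and $v(u)\geqslant cg^2|u|$ if $\nu=1$.

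Under the hypothesis of either (a) or (b), $\rho^2/n\leqslant C\log g$. So for any fixed $b\geqslant1$, (\ref{eq:ball}) gives
\begin{equation}
\frac{\EE N(b\rho)}p\leqslant(C\log g)^{n/2}\sum_{u\neq0}v(u)^{-n/2}.
\end{equation}
If $\nu>1$, we use $\sum_{0<|u|\leqslant\ell}|u|^{-n}\leqslant C\max\{1,\ell^{D-n}\}\log\ell$, together with $g^{-n}\ell^{D-n}\leqslant p\ell^{-\nu n}$ and $\log\ell\asymp\log g$. If $\nu=1$, then $n\geqslant n_e\to\infty$, so $\sum_{u\neq0}|u|^{-n/2}\leqslant C$. In both cases
\begin{equation}
\label{eq:first}
\frac{\EE N(b\rho)}p\leqslant g^{o(n)}\big(p\,\ell^{-\nu n}+g^{-n}\big).
\end{equation}
Put $\varepsilon'=\varepsilon/(1+\varepsilon)$ and note that $g\leqslant\ell^\nu$.

If $\nu>1$ and $n\geqslant(1+\varepsilon)n_a$, then $p\ell^{-\nu n}\leqslant g^{-\varepsilon'n}$. The right side of (\ref{eq:first}) is then at most $g^{-\varepsilon'n/2}\leqslant p^{-c}$. Markov's inequality and Theorem \ref{thm:main} give (b).

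If $n\geqslant(1+\varepsilon)n_e$, both $p^2\ell^{-\nu n}$ and $pg^{-n}$ are at most $g^{-\varepsilon'n}$. Hence $\EE N(b\rho)\to0$. By (\ref{eq:highdiff}), with probability at least $1-D/p$ all vectors $\Delta_j^\beta z_t$ have norm at most $2^\beta\sqrt\kappa\,\tau$. Up to sign, these are the extrapolation errors in Algorithm 2 as long as the earlier labels are correct.

Take $b=2^{\beta+1}\sqrt\kappa$. When $N(b\rho)=0$, induction shows that the correct seed grows into the true labeling. Theorem \ref{thm:main} now gives (a).
\end{proof}

\section{Information-Theoretic Lower Bounds}
\label{app:low}
With $J$ known and the labeling uniform, the posterior mass of a labeling is proportional to its likelihood. We condition on any internal randomness of the estimator. \emph{Swapping} $i$ and $j$ means composing the labeling with the transposition $(i\,j)$. This changes the likelihood in the same way as exchanging $z_i$ and $z_j$.

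\begin{proof}[Proof of Proposition \ref{prop:low}]
Let a labeling have matrix $\J$ and residuals $\xi$, and put $\delta=z_i-z_j$. Swapping $i$ and $j$ changes the log-likelihood by
\begin{equation}
\delta\cdot(\xi_i-\xi_j)-(1-\J_{ij})\norm\delta^2 .
\end{equation}
If $\norm\delta\leqslant1/\rho$ and the labeling $\tau$-fits $z$, this is at least $-2\tau/\rho-2/\rho^2\geqslant-\log2$.

Fix data with $N(1/\rho)>0$, and let $\{i,j\}$ be the closest pair. Let $\mathcal A$ be the set of labelings that $\tau$-fit $z$ and have graph $\widehat{\mathcal G}$. By Lemma \ref{lem:rigid}(c), swapping maps $\mathcal A$ injectively to labelings with another graph. So the posterior mass of $\mathcal A$ is at most twice the posterior probability of error. The true labeling $\tau$-fits $z$ with probability at least $1-1/p$. Averaging over the data gives $\PP[N(1/\rho)>0]\leqslant3\PP_e+1/p$.

For the second bound, fix $i$ and swap it with the vertex $j$ whose reading is closest to $z_i$. This changes the neighborhood of $i$, since otherwise $(i\,j)$ would be an automorphism. The same argument gives
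\begin{equation}
\PP[i\text{ is $1/\rho$-crowded}]\leqslant3\,\PP[i\text{ is a defect}]+1/p .
\end{equation}
Summing over $i$ completes the proof.
\end{proof}

When $n$ grows, the scale $1/\rho$ can be wasteful, and we count swaps directly. Call a pair of vertices \emph{favorable} for a labeling if swapping them does not decrease its likelihood. Let $N_f$ be the number of favorable pairs for the true labeling.

\begin{lemma}
\label{lem:fav}
(a) For every $M\geqslant1$, any estimator has $\PP_e\geqslant\PP[N_f\geqslant M]-1/M$.

(b) Given the true labeling and the readings outside $\{i,j\}$, the difference $z_i-z_j$ is Gaussian with covariance $2(1-\J_{ij})^{-1}\I$. If its mean is $m$, the pair is favorable with conditional probability at least $e^{-C(1+\norm m^2)}$.
\end{lemma}
\begin{proof}
(a) Fix the data. Let $\mathcal A$ be the set of labelings with graph $\widehat{\mathcal G}$ and at least $M$ favorable pairs. Consider the labelings $\sigma\pi$, where $\pi\in\mathcal A$ and $\sigma$ is a transposition favorable for $\pi$. They are all different. Indeed, $\sigma\pi=\sigma'\pi'$ makes $\sigma'\sigma$ an automorphism of $\widehat{\mathcal G}$, so $\sigma=\sigma'$ by Lemma \ref{lem:rigid}(c). Hence $\mathcal A$ has posterior mass at most $1/M$.

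(b) Since $\J_{ii}=\J_{jj}=1$, the sum $z_i+z_j$ and the difference $\delta$ are conditionally independent, and $\delta$ has the stated covariance, which is at least $\I$. The swap replaces $\delta$ by $-\delta$. So it is favorable exactly when $\delta\cdot m\leqslant0$. The claim follows from the Gaussian tail bound in the direction of $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
We use the following observation several times. Take $M$ disjoint blocks of sites with no edges between them, and condition on all readings outside their union. The blocks become independent. Suppose each block $B$ carries a linear functional of variance at most $\sigma^2$, and let $\mu_B\in\R^n$ be the conditional mean of its $n$ samples. Then $\EE\norm{\mu_B}^2\leqslant n\sigma^2$. By Markov's inequality, with probability at least $1/2$, at least half of the blocks satisfy $\norm{\mu_B}\leqslant2\sigma\sqrt n$. Call these blocks \emph{usable}.

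\emph{Part (a).} Choose $u$ with $\Var(x_{t+u}-x_t)=g_*^2$. Greedily select $M\geqslant cp$ blocks $\{t,t+u\}$, each with the functional $x_{t+u}-x_t$. By Lemma \ref{lem:fav}(b), the usable blocks are favorable independently, each with probability at least $e^{-Cn}$. For $n\leqslant c\log p$ with $c$ small, $Me^{-Cn}\to\infty$. Lemma \ref{lem:fav}(a) gives $\liminf\PP_e\geqslant1/2$. For Mat\'ern type with $\nu<1$, Lemma \ref{lem:var} shows that $g_*$ is bounded.

\emph{Part (b).} At least one of the following holds:
\begin{equation}
\text{(near)}\quad g^n\leqslant p^{1-\varepsilon},\qquad\qquad\text{(far)}\quad\ell^{\nu n}\leqslant p^{2(1-\varepsilon)} .
\end{equation}
For $\nu=1$, (near) always holds. Also $n=o(\log p)$, so $C^n=p^{o(1)}$. By passing to subsequences, we may assume that the same alternative holds for all $L$ and that $\log\ell/\log p$ converges. This leaves three cases.

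\emph{Case 1: (near) holds, and either $\nu=1$ or $\ell=p^{o(1)}$.} Let $r=\ell^{\varepsilon/2}$ if $\nu=1$, and $r=\ell$ otherwise. Take $M\geqslant cp^{1-\varepsilon/2}$ blocks of the form $\{t':|t'-t|<r\}$, each with the functional $\Delta_1x_t$. By (\ref{eq:upper}) and (\ref{eq:v2}), its variance and its conditional variance are both of order $g^2$.

Let $m_B$ be the mean in Lemma \ref{lem:fav}(b) for the pair $\{t+e_1,t\}$. By (\ref{eq:matern}),
\begin{equation}
1-J(e_1)=(2\pi)^{-D}\int\widehat J(\omega)(1-\cos\omega_1)\,d\omega\geqslant c .
\end{equation}
So $\Delta_1z_t-m_B$ is independent noise of bounded variance. Given the readings outside the blocks, $m_B$ is therefore Gaussian with mean $\mu_B$ and covariance of order $g^2\I$.

In a usable block, $\norm{m_B}\leqslant\sqrt n$ has probability at least $(c/g)^n$. By Lemma \ref{lem:fav}(b), its pair is favorable with probability at least $(c/g)^n$ for a smaller $c$, independently over blocks. Since $M(c/g)^n\geqslant p^{\varepsilon/2-o(1)}$, Lemma \ref{lem:fav}(a) gives $\liminf\PP_e\geqslant1/2$.

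\emph{Case 2: (far) holds, $\nu>1$ and $\ell=p^{o(1)}$.} Take $M=p^{1-o(1)}$ blocks of radius $\ell$, each with the value at its center $t$ as the functional. Write $z_t=m_B+\xi_t$. By (\ref{eq:upper}) and (\ref{eq:v1}), the $m_B$ are conditionally independent Gaussians with covariance of order $\ell^{2\nu}\I$.

In a usable block, the density of $m_B$ is at least $c^n$ times the uniform density on the cube $[0,\lceil\ell^\nu\rceil]^n$. So we may generate $m_B$ by drawing it uniformly from this cube with probability $c^n$. With conditional probability tending to one, this yields $p^{1-o(1)}$ independent uniform points. The cube has at most $p^{2-\varepsilon}$ unit cells.

Form $\lfloor p^{\varepsilon/4}\rfloor$ disjoint groups of at least $p^{1-\varepsilon/3}$ points. By the birthday bound, a group has no two points in one cell with probability at most $\exp(-cp^{\varepsilon/3})$. We thus obtain $\lfloor p^{\varepsilon/4}\rfloor$ disjoint pairs of centers with $\norm{m_B-m_{B'}}\leqslant\sqrt n$. Given all readings except those at the centers, these pairs are favorable independently, each with probability at least $e^{-Cn}=p^{-o(1)}$. Again $\liminf\PP_e\geqslant1/2$.

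\emph{Case 3: $\nu>1$ and $\ell\geqslant p^c$.} Now $n$ is bounded, and we may assume it is constant. We define a family of differences $\delta_a$, $a\in\mathcal I$.
\begin{itemize}
\item Under (far), take two cubes of side $\lfloor L/8\rfloor$ at distance at least $L/4$. Let $a=(t,t')$ run over their product, and put $\delta_a=x_t-x_{t'}$, $h=\nu$, $D'=2D$.
\item Under (near), let $a$ run over $8\Z^D\cap[0,L/2]^D$, and put $\delta_a=\Delta_1x_a$, $h=\nu-1$, $D'=D$.
\end{itemize}
In both cases $|\mathcal I|\asymp L^{D'}$ and $\ell^{hn}\leqslant L^{D'(1-\varepsilon)}$. Lemma \ref{lem:var} gives
\begin{equation}
\Var(\delta_a)\asymp\ell^{2h},\qquad\Var(\delta_a\mid\delta_b)\geqslant c\min\{|a-b|,\ell\}^{2h}\quad(a\neq b).
\end{equation}
For the conditional variance, use the radius $\min\{|a-b|,\ell\}$ in (\ref{eq:v1}) under (far), centered at the endpoint of $a$ that is farther from its counterpart in $b$. Under (near), use the radius $\min\{|a-b|/2,\ell\}$ in (\ref{eq:v2}).

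Let $Z$ count the $a$ for which the $n$ samples of $\delta_a$ form a vector of norm at most $1/\rho$. Then $\EE Z\asymp L^{D'}\rho^{-n}\ell^{-hn}\to\infty$. Bounding joint densities by their maxima gives
\begin{equation}
\EE[Z(Z-1)]\leqslant C(\EE Z)^2\Big(1+L^{-D'}\sum_{u\in\Z^{D'},\ 0<|u|\leqslant\ell}(\ell/|u|)^{hn}\Big).
\end{equation}
The sum is $O(\ell^{D'})$ if $hn<D'$, and $O(\ell^{hn}\log\ell)$ otherwise. Both are $O(L^{D'})$. So $\PP[Z>0]\geqslant(\EE Z)^2/\EE Z^2\geqslant c$, and Proposition \ref{prop:low} gives $\liminf\PP_e>0$.

\emph{Part (c).} Each entry of the data is a centered Gaussian of variance $\Var(x_t)$, and $\det\J\leqslant1$ by Hadamard's inequality. Subadditivity of differential entropy and (\ref{eq:upper}) bound the mutual information by
\begin{equation}
I(\pi;z)\leqslant\frac{np}2\log\Var(x_t)\leqslant(1-\varepsilon+o(1))\,p\log p .
\end{equation}
Suppose a given graph has at most $\eta p$ defects relative to each of two labelings. Then their graphs differ in at most $2\eta p$ neighborhoods. By Lemma \ref{lem:rigid}(b) with $W=T$, there are at most $M=p^{C(1+\eta p)}$ such labelings. Fano's inequality for list decoding gives
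\begin{equation}
\PP[\text{at most }\eta p\text{ defects}]\leqslant\frac{I(\pi;z)+\log2}{\log(p!/M)}\leqslant\frac{1-\varepsilon}{1-C\eta}+o(1).
\end{equation}
For small $\eta>0$ this is bounded away from one.
\end{proof}

\end{document}
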